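\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{geometry}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\def\V{\mathbb{C}}
\def\F{\mathcal{F}}
\def\D{\mathcal{D}}
\def\A{\mathcal{A}}
\def\T{\mathcal{T}}
\def\hf{\hat f}
\def\hphi{\hat\phi}
\def\cP{\overset{p}{\to}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Rem}{Rem}
\DeclareMathOperator{\FWER}{FWER}
\DeclareMathOperator{\Pow}{Pow}

\title{One zip for many tests: Uniform asymptotic linearity in algorithm-agnostic inference and its sharp range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Black box learners are often used to compare a full prediction class with many restricted classes. The Zipper theorem of Chen, Jia, Wang and Zou provides an asymptotically linear estimator of the lost predictiveness for one class chosen in advance. We prove that the expansion holds uniformly over exponentially many classes, when the learners are uniformly accurate and their influence-function errors are bounded. Our bound on the number of classes cannot be weakened in general. If all comparisons share one overlapping split, the null statistics coincide to first order. In particular, consider a bounded loss with nondegenerate variance that satisfies Bernstein's condition, and learners with excess risks uniformly $o_P(n^{-1/2})$. Then $M=\exp\{O(n^{1/2})\}$ hypotheses can be tested without any multiplicity correction: the family-wise error rate tends to the nominal level and no local power is lost. When $\log M/n^{1/2}\to\infty$, no procedure relying only on this accuracy can guarantee both error control and nontrivial root-$n$ power. For leave-one-covariate-out importance with a bounded response and pretrained predictors, we also find the exact constant of the detection boundary in two regimes of learner accuracy.
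\end{abstract}

\section{Introduction}

Suppose that a response $Y$ is predicted from covariates $X$ by a flexible learner, and that we wish to know which restrictions on the prediction function cost nothing. Algorithm-agnostic inference answers this by comparing the held-out performance of a full fit and a restricted fit \citep{wgsc,dai,zipper}. An analysis rarely involves a single restriction. This paper determines how many such comparisons one sample can support.

\subsection{Many predictiveness comparisons}

Let $Z_1,\ldots,Z_n$ be independent copies of $Z=(Y,X)\sim P$, and write $Ph=\int h\,dP$. A criterion $\V(g,P)$ measures the predictiveness of a function $g$. We call it \emph{loss-based} if $\V(g,P)=-P\ell_g$ for a loss $\ell_g(z)$. Let $\F_1,\ldots,\F_M$ be subclasses of a full class $\F_0$, and let $f_j$ maximize $\V(\cdot,P)$ over $\F_j$. With $\psi_j=\V(f_0,P)-\V(f_j,P)\ge0$, we test
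\[
\psi_j=0\quad\text{against}\quad\psi_j>0,\qquad j=1,\ldots,M.
\]
The set of true nulls is $J_0=\{1\le j\le M:\psi_j=0\}$. The family-wise error rate (FWER) is the probability of rejecting some $j\in J_0$. Large families arise in several ways.
\begin{itemize}
\item (Variable importance) Omitting each of $p$ covariates in turn gives $M=p$ leave-one-covariate-out (LOCO) hypotheses.
\item (Model selection) Asking which subsets of covariates suffice for prediction gives $M=2^p$.
\item (Specification search) A class may be picked from a large list after the data have been inspected, and then tested on the same data.
\end{itemize}

\subsection{The multiplicity issue}

The natural estimator of $\psi_j$ has a vanishing influence function under the null. The Zipper device of \citet{zipper} restores a normal limit by evaluating the two fits on partly overlapping subsets of each testing fold. Their Theorem~1 establishes asymptotic linearity for one prespecified class and a fixed amount of overlap. Their data analyses handle several classes by Bonferroni's correction, and they leave error control in large-scale comparisons as an open direction.

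Two difficulties appear when $M$ grows. A limit theorem for one class does not control the largest of $M$ remainders, so it does not justify testing at level $\alpha/M$. Moreover, the Bonferroni critical value grows like $(2\log M)^{1/2}$, and power against alternatives of order $n^{-1/2}$ disappears.

\subsection{Existing solutions}

For one hypothesis, degeneracy has been handled by disjoint evaluation samples \citep{wgsc,dai}, added noise \citep{rinaldo}, and enlarged standard errors \citep{vw}. \citet{sw} reweight two halves of the sample to compare parametric likelihoods, and allow the perturbation to vanish asymptotically. \citet{hudson} and \citet{pcm} detect signals below the root-$n$ scale under further assumptions, such as complexity bounds or the accuracy of an additional regression.

For several hypotheses, \citet{pod} apply the overlapping split sequentially along a chain of nested classes, where error control reduces to the test of the first true null. \citet{wen} use LOCO importance to control the false discovery rate. \citet{lei} and \citet{kissel} construct model confidence sets from cross-validation; their targets are risks of fitted models, whereas $\psi_j$ compares optimal risks. \citet{xu} show that cross-validated comparisons of close competitors can have non-Gaussian limits. We know of no earlier result that gives the Zipper expansion uniformly over a growing family, or that identifies the largest family for which this is possible.

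We provide both, under the conditions in the Appendix. Theorem~\ref{thm:lin} is the uniform expansion. Theorems~\ref{thm:null} and~\ref{thm:power} show that within its range, multiplicity and selection have no first-order cost. Theorem~\ref{thm:boundary} and Corollary~\ref{cor:nec} give lower bounds that apply to every procedure.

Several ingredients are borrowed. Perfectly correlated statistics need no correction, as is familiar from max-$T$ methods \citep{wy}; we arrange this correlation by design. The lower bound is stated in the structure-agnostic framework of \citet{bkw}. Its proof hides covariates in a conditioning variable, in the spirit of \citet{shah}, and then applies the truncated second moment method \citep{ingster} to a problem resembling sparse Poisson detection \citep{acw}.

\section{The Proposed Remedy}

\subsection{The common zip}

The law $P$, the classes and $M$ may all depend on $n$. Partition the indices at random into a fixed number $K$ of equal folds $\D_1,\ldots,\D_K$. Let $\hf_{k,j}\in\F_j$ be fitted without fold $k$. Take a multiple $n_0$ of $K$ with $K\le n_0\le n/2$. In each fold, draw uniformly two disjoint subsets $\D_{k,a}$ and $\D_{k,b}$ of size $n_0/K$, and let $\D_{k,o}$ be the remainder. We call this allocation the \emph{zip}. It is drawn once, independently of the data, and is used for all $M$ comparisons.

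Put $\D_{k,A}=\D_{k,a}\cup\D_{k,o}$ and $\D_{k,B}=\D_{k,b}\cup\D_{k,o}$, and omit $k$ to denote unions over folds. Then $|\D_A|=|\D_B|=m:=n-n_0$. The slider parameter of \citet{zipper} is $\tau=1-n_0/m$, so that $m=n/(2-\tau)$. With $P_{k,I}$ the empirical law on $\D_{k,I}$, their estimator is
\begin{equation}\label{eq:est}
\hat\psi_j=\frac1m\sum_{k=1}^K\bigg\{\sum_{I\in\{o,a\}}|\D_{k,I}|\,\V(\hf_{k,0},P_{k,I})-\sum_{I\in\{o,b\}}|\D_{k,I}|\,\V(\hf_{k,j},P_{k,I})\bigg\},
\end{equation}
where empty sets contribute zero.

The benefit of sharing the zip is easiest to see for a loss-based criterion. Writing $\Delta_{k,j}=\ell_{\hf_{k,j}}-\ell_{\hf_{k,0}}$, we have exactly
\begin{equation}\label{eq:identity}
\hat\psi_j=G_n+\frac1m\sum_{k=1}^K\sum_{i\in\D_{k,B}}\Delta_{k,j}(Z_i),\qquad
G_n=\frac1m\sum_{k=1}^K\Big(\sum_{i\in\D_{k,b}}-\sum_{i\in\D_{k,a}}\Big)\ell_{\hf_{k,0}}(Z_i).
\end{equation}
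The term $G_n$, which removes the degeneracy, does not depend on $j$. What remains is to find how many of the other terms can be negligible at once.

\subsection{Uniform asymptotic linearity}

Let $\phi_g(z)$ be the G\^ateaux derivative of $\V(g,\cdot)$ at $P$ toward the point mass at $z$. Abbreviate $\phi_j=\phi_{f_j}$ and $\hphi_{k,j}=\phi_{\hf_{k,j}}$. For a loss-based criterion, $\phi_g=P\ell_g-\ell_g$. Let $v_n$ bound the errors $P(\hphi_{k,j}-\phi_j)^2$, as in Condition (A3), and define
\[
\delta_n=\frac{(2n_0)^{1/2}}{m},\qquad H_n=n\delta_n\log\Big(1+\frac{\delta_n}{v_n}\Big).
\]
The \emph{resolution} $\delta_n$ is the scale of $\hat\psi_j$ under the null. It satisfies $\delta_n\le2n^{-1/2}$, and $\delta_n\asymp n^{-1/2}$ when $\tau$ is bounded away from one. Condition (A4)(ii) admits $\exp\{o(H_n)\}$ classes.

\begin{theorem}[Uniform asymptotic linearity]\label{thm:lin}
If Conditions (A1)--(A4) in the Appendix hold for a nonempty set $J\subseteq\{1,\ldots,M\}$, then
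\begin{equation}\label{eq:lin}
\max_{j\in J}\bigg|\hat\psi_j-\psi_j-\frac1m\Big\{\sum_{i\in\D_A}\phi_0(Z_i)-\sum_{i\in\D_B}\phi_j(Z_i)\Big\}\bigg|=o_P(\delta_n).
\end{equation}
\end{theorem}

\begin{remark}
For $|J|=1$ and fixed $P$ and $\tau$, \eqref{eq:lin} is the expansion in Theorem~1 of \citet{zipper}. Their (C1) and (C3) imply (A2), and their (C4) implies (A3) and (A4)(i). Condition (A1) is the remainder bound for which their (C2) is used; we assume it directly.
\end{remark}

\begin{remark}
Let $\tau$ be bounded away from one. If $v_n\gtrsim n^{-1/2}$, then $H_n\asymp1/v_n$. If $v_n=o(n^{-1/2})$, then $H_n\asymp n^{1/2}\log\{1/(n^{1/2}v_n)\}$. So once $v_n$ falls below $n^{-1/2}$, further accuracy increases the admissible $\log M$ only by a logarithmic factor.
\end{remark}

\subsection{Null behaviors}

Let $\hat\sigma^2$ estimate $\sigma^2=P\phi_0^2$. For a loss-based criterion, we take the average over $k$ of the sample variance of $\ell_{\hf_{k,0}}$ on $\D_k$. Define
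\[
T_j=\frac{\hat\psi_j}{\hat\sigma\delta_n},\qquad
W_n=\frac{1}{\sigma(2n_0)^{1/2}}\Big\{\sum_{i\in\D_a}\phi_0(Z_i)-\sum_{i\in\D_b}\phi_0(Z_i)\Big\}.
\]
For fixed $\alpha\in(0,1)$, we reject hypothesis $j$ when $T_j>z_{1-\alpha}:=\Phi^{-1}(1-\alpha)$, whatever the value of $M$. Let $\A$ be the $\sigma$-field generated by the whole sample, the folds and any randomness of the learners. It excludes the zip.

\begin{theorem}[Collapse of the null statistics]\label{thm:null}
Suppose that $J_0$ is nonempty and satisfies Conditions (A1)--(A5). Then the following hold.
\begin{enumerate}
\item[(a)] $\max_{j\in J_0}|T_j-W_n|\cP0$ and $\sup_x|\Pr(W_n\le x\mid\A)-\Phi(x)|\cP0$.
\item[(b)] $\Pr(T_j>z_{1-\alpha}\text{ for some }j\in J_0)\to\alpha$.
\item[(c)] For every $\A$-measurable index $\hat\jmath$,
\[
1\{\hat\jmath\in J_0\}\,\sup_x|\Pr(T_{\hat\jmath}\le x\mid\A)-\Phi(x)|\cP0.
\]
\end{enumerate}
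\end{theorem}

Nothing is assumed about the learners for false nulls, so (b) gives strong control of the FWER. By (c), a class may be selected from the family by any rule that uses all the data, provided that the zip is drawn afterwards.

\begin{remark}
Sharing the zip is essential. With independent zips and a fixed number of true nulls, (a) makes the null statistics asymptotically independent, and the FWER tends to $1-(1-\alpha)^{|J_0|}$. With a common zip, errors occur together: on an event of limiting probability $\alpha$, every true null is rejected.
\end{remark}

\subsection{Power analysis}

Write $\mu_j=\psi_j/(\sigma\delta_n)$ for the standardized signal.

\begin{theorem}[Joint power]\label{thm:power}
Let a nonempty deterministic set $J_1$ satisfy Conditions (A1)--(A6). Suppose either that $|J_1|=1$, or that $\max_{j\in J_1}\|\phi_0-\phi_j\|_\infty=O(1)$ and $\log|J_1|=o(n\delta_n)$. Then
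\[
\max_{j\in J_1}\frac{|T_j-W_n-\mu_j|}{1+\mu_j}\cP0,
\]
and
\[
\Pr(T_j>z_{1-\alpha}\text{ for all }j\in J_1)=\Phi\Big(\min_{j\in J_1}\mu_j-z_{1-\alpha}\Big)+o(1).
\]
\end{theorem}

Thus the chance of finding every signal in $J_1$ is asymptotically the power of a single unadjusted test of the weakest one. The next statement gives primitive conditions.

\begin{corollary}\label{cor:rootn}
Let the criterion be loss-based with a uniformly bounded loss. Suppose that for some constant $C$,
\begin{equation}\label{eq:bern}
P(\ell_g-\ell_{f_0})^2\le C\,P(\ell_g-\ell_{f_0})\qquad\text{for all }g\in\F_0 .
\end{equation}
Let $\sigma$ and $1-\tau$ be bounded away from zero, and let $\max_{k,\,0\le j\le M}P(\ell_{\hf_{k,j}}-\ell_{f_j})=o_P(n^{-1/2})$. If $\log M=O(n^{1/2})$, then the conclusions of Theorem~\ref{thm:null} hold whenever $J_0\neq\emptyset$. Moreover, any index $j=j_n$ with $\psi_j\to0$ is rejected with probability $\Phi(\mu_j-z_{1-\alpha})+o(1)$.
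\end{corollary}

Bernstein's condition \eqref{eq:bern} holds for the squared loss when the response and the predictions are bounded and $f_0=E(Y\mid X)$.

Boundedness can be dispensed with after a small change to the statistic. Fix $L>0$ and let $[x]_L=\max\{-L,\min(x,L)\}$. Define $\tilde T_j$ as $T_j$, with $\Delta_{k,j}$ replaced by $[\Delta_{k,j}]_L$ in \eqref{eq:identity}.

\begin{proposition}[Second moments suffice after clipping]\label{prop:clip}
Let the criterion be loss-based and let $v_n=o(\delta_n)$.
\begin{enumerate}
\item[(a)] If $J_0\ne\emptyset$ satisfies (A2), (A3) and (A5), and $\log(2|J_0|)=o(H_n)$, then the conclusions of Theorem~\ref{thm:null} hold for $\tilde T_j$.
\item[(b)] If $\{j\}$ satisfies (A2), (A3), (A5) and (A6), and $\psi_j=O(\delta_n)$, then, with $C$ the constant in (A6),
\[
\Pr(\tilde T_j>z_{1-\alpha})\ge\Phi\big[\{1-C/(2L)\}\mu_j-z_{1-\alpha}\big]+o(1).
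\]
\end{enumerate}
\end{proposition}

\subsection{Multiplicity-and-resolution tradeoff}

We now show that $H_n$ is a limit of the problem itself. Let $Y\in[0,1]$ and $X=(V,U_1,\ldots,U_M)\in\mathbb R^{M+1}$, and use the squared loss. Let $\F_0$ contain all measurable $[0,1]$-valued functions, and let $\F_j$ contain those that ignore $U_j$. Then $\psi_j=P(f_0-f_j)^2$ is the LOCO importance of $U_j$.

Suppose that predictors $g=(g_0,\ldots,g_M)$, with $g_j\in\F_j$, have been trained elsewhere. This is the special case $\hf_{k,j}=g_j$ of our setting. For $r_n>0$, let
\[
\mathcal P_n=\Big\{(P,g):\max_{0\le j\le M}P(g_j-f_j)^2\le r_n\Big\}.
\]
A \emph{procedure} is any possibly randomized rule that maps $g$ and the raw sample to a set of rejections. Let $\FWER_n$ be the supremum of its FWER over $\mathcal P_n$. Let $\Pow_n(\rho)$ be the infimum of its probability of rejecting $j$, over all $(P,g)\in\mathcal P_n$ and $j$ with $\psi_j\ge\rho$.

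\begin{theorem}[Exact detection boundary]\label{thm:boundary}
Let $\rho_n\to0$, $n\rho_n\to\infty$ and $\rho_n/r_n\to\infty$, and put $\Lambda_n=n\rho_n\log(\rho_n/r_n)$. Suppose that one of the following two cases holds, and set
\[
c_*=\begin{cases}1,&\rho_n^2=o(r_n),\\ 4,&r_n=o(\rho_n^2).\end{cases}
\]
\begin{enumerate}
\item[(a)] If $\limsup(\log M)/\Lambda_n<c_*$, then some procedure has $\FWER_n\to0$ and $\Pow_n(\rho_n)\to1$. When $c_*=1$, thresholding the estimators \eqref{eq:est} with a suitable slider achieves this.
\item[(b)] If $\liminf(\log M)/\Lambda_n>c_*$, then every procedure has $\Pow_n(\rho_n)\le\FWER_n+o(1)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The constant changes because $f_0-f_j$ has mean zero given the retained covariates. Rare discrepancies of size one must therefore be balanced by many small ones. Errors of size $r_n^{1/2}\gg\rho_n$ conceal the small discrepancies. More accurate predictors expose them, and the hardest alternatives then have discrepancies $\pm1/2$ on a set four times as large. The proof of (b) uses error control only when all nulls are true, so (b) also holds with the false discovery rate in place of the FWER.
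\end{remark}

\begin{corollary}[Sharpness of the range]\label{cor:nec}
Restrict $\mathcal P_n$ to laws with $\sigma^2\ge1/2880$.
\begin{enumerate}
\item[(a)] Let $nr_n\to\infty$, $r_n=o(\delta_n)$ and $v_n=4r_n$. Suppose that $\log M\ge\gamma H_n$ for some constant $\gamma>0$ and all large $n$. Then every procedure has $\Pow_n(\gamma\delta_n/13)\le\FWER_n+o(1)$. Moreover, \eqref{eq:lin} fails for $J=J_0$ along some sequence in $\mathcal P_n$, although (A1)--(A3), (A5), (A6) and the boundedness in (A4)(ii) hold.
\item[(b)] If $\log M/n^{1/2}\to\infty$, there is a sequence $r_n=o(n^{-1/2})$ such that every procedure has $\Pow_n(cn^{-1/2})\le\FWER_n+o(1)$ for every fixed $c>0$.
\end{enumerate}
\end{corollary}

Hence $o(H_n)$ cannot be replaced by $O(H_n)$ in Theorem~\ref{thm:lin}, and the range $\log M=O(n^{1/2})$ of Corollary~\ref{cor:rootn} cannot be enlarged by any method. Methods that also use a model for the covariates rely on information outside $\mathcal P_n$, and these bounds do not restrict them.

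\section{Illustrations}

The examples below are consequences of the theory; we report no simulations.

\paragraph{Variable importance.} Take $\alpha=0.05$ and a signal $\mu_j=2.486$, for which a single test has limiting power $80\%$. By Theorem~\ref{thm:power} at level $\alpha/M$, Bonferroni's correction lowers this to $46\%$ for $M=10$ and to $8\%$ for $M=1000$. The common zip retains $80\%$ while its FWER tends to $5\%$.

\paragraph{Model selection.} Under its other assumptions, Corollary~\ref{cor:rootn} covers all subsets of $p=O(n^{1/2})$ covariates. It also covers all subsets of size at most $s$ when $s\log p=O(n^{1/2})$. If the family contains a predictively sufficient subset, then all such subsets are accepted with limiting probability $1-\alpha$. A subset chosen from the family by stepwise search or by inspection can be tested with the usual normal quantile.

\paragraph{Uniform accuracy.} Requiring all null learners to be accurate need not cost a union bound. Suppose that \eqref{eq:bern} holds and that each $\hf_{k,j}$ minimizes the training risk over $\F_j$. For $j\in J_0$ we have $\ell_{f_j}=\ell_{f_0}$ almost surely, so the training risk of $\hf_{k,j}$ is at most that of $f_0$. Any bound on the excess risk of all functions in $\F_0$ with this property therefore covers every null learner at once.

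\section{Concluding remarks}

The randomization that removes degeneracy can be shared across hypotheses, and under our conditions it then removes the first-order cost of multiplicity. The obstacle that remains is the chance that a restricted predictor, although accurate under $P$, fails on unusually many testing observations. This is what sets the limit $H_n$. Our guarantees are asymptotic and require a learning rate, as does the original Zipper theorem. We have not determined the boundary constant when $r_n\asymp\rho_n^2$, or when the predictors are cross-fitted on the same sample.

\appendix
\section*{Appendix}

The conditions refer to a set $J\subseteq\{1,\ldots,M\}$. Maxima run over $j\in J\cup\{0\}$ and $1\le k\le K$, and constants do not depend on $n$. The functions $\phi_j$ and $\hphi_{k,j}$ are assumed to have mean zero and finite variance under $P$. Put $\Rem(g,Q)=\V(g,Q)-\V(g,P)-Q\phi_g$.
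\begin{enumerate}
\item[(A1)] For each $I\in\{o,a,b\}$, $\max_{j,k}n^{-1}|\D_{k,I}|\,|\Rem(\hf_{k,j},P_{k,I})|=o_P(\delta_n)$.
\item[(A2)] $\max_{j,k}|\V(\hf_{k,j},P)-\V(f_j,P)|=o_P(\delta_n)$.
\item[(A3)] For a positive deterministic sequence $v_n\to0$, $\Pr\{\max_{j,k}P(\hphi_{k,j}-\phi_j)^2\le v_n\}\to1$.
\item[(A4)] Either (i) $|J|v_n=o(n\delta_n^2)$; or (ii) $\Pr(\max_{j,k}\|\hphi_{k,j}-\phi_j\|_\infty\le L)\to1$ for some constant $L$, and $\log(2|J|)=o(H_n)$.
\item[(A5)] $n_0\to\infty$, $\liminf\sigma>0$, the variables $\phi_0^2(Z)$ are uniformly integrable over $n$, and $\hat\sigma/\sigma\cP1$. Also $\phi_j=\phi_0$ almost surely for $j\in J\cap J_0$.
\item[(A6)] For some constant $C>0$, $P(\phi_0-\phi_j)^2\le C\psi_j$ for all $j\in J$.
\end{enumerate}
For a loss-based criterion, $\Rem=0$ and (A1) always holds. Uniform integrability in (A5) is automatic when $P$ and $\phi_0$ do not vary with $n$.

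\newpage
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Proofs}

We use Bennett's inequality \citep[Theorem 2.9]{blm} in the following form.

\begin{lemma}\label{lem:bennett}
Let $\bar\xi$ be the average of $N$ independent centered variables, each bounded in absolute value by $L$ and with variance at most $v>0$. For $x>0$, $\Pr(\bar\xi\ge x)\le\exp\{-\max(e_1,e_2,e_3)\}$, where
\[
e_1=\frac{Nx}{2L}\log\Big(1+\frac{Lx}{v}\Big),\qquad
e_2=\frac{Nx}{L}\Big(\log\frac{Lx}{v}-1\Big),\qquad
e_3=\frac{Nx^2}{2v+2Lx/3}.
\]
The same bound holds for $-\bar\xi$.
\end{lemma}

\begin{proof}
Bennett's exponent is $NvL^{-2}h(Lx/v)$, where $h(u)=(1+u)\log(1+u)-u$. From $\log(1+u)\ge2u/(2+u)$ we get $h(u)\ge(u/2)\log(1+u)$, which gives $e_1$. The bound $h(u)\ge u(\log u-1)$ gives $e_2$. The standard bound $h(u)\ge u^2/(2+2u/3)$ gives $e_3$.
\end{proof}

Let $\T_k$ be the $\sigma$-field generated by the folds, the zip, the randomness of the learners and the observations outside $\D_k$. Given $\T_k$, the functions $\hf_{k,j}$ are fixed, and the observations in $\D_k$ are independent with law $P$.

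\subsection{Proof of Theorem~\ref{thm:lin}}

Substitute $\V(g,P_{k,I})=\V(g,P)+P_{k,I}\phi_g+\Rem(g,P_{k,I})$ into \eqref{eq:est}. Recall that $|\D_{k,A}|=|\D_{k,B}|=m/K$ and $m\ge n/2$. By (A1) and (A2), the expression inside the absolute value in \eqref{eq:lin} equals
\[
K^{-1}\sum_{k=1}^K(E_{k,0}-E_{k,j})+o_P(\delta_n),
\]
uniformly in $j\in J$. Here $E_{k,0}$ is the average of $\hphi_{k,0}-\phi_0$ over $\D_{k,A}$. For $j\ge1$, $E_{k,j}$ is the average of $\hphi_{k,j}-\phi_j$ over $\D_{k,B}$.

Fix $k$ and $\epsilon>0$. Let $\Omega_k\in\T_k$ be the event that the bound in (A3) holds in fold $k$ for all $j\in J\cup\{0\}$. Under (A4)(ii), include the supremum bound in $\Omega_k$ as well. Then $\Pr(\Omega_k)\to1$. Given $\T_k$, each $E_{k,j}$ is an average of $m/K\ge n/(2K)$ independent centered variables.

Under (A4)(i), Chebyshev's inequality gives, on $\Omega_k$,
\[
\Pr\Big(\max_{j}|E_{k,j}|>\epsilon\delta_n\,\Big|\,\T_k\Big)\le\frac{4K|J|v_n}{\epsilon^2n\delta_n^2}\to0 .
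\]
Under (A4)(ii), concavity gives $\log(1+su)\ge\min(1,s)\log(1+u)$ for $s,u>0$. The exponent $e_1$ in Lemma~\ref{lem:bennett} then yields, on $\Omega_k$,
\begin{equation}\label{eq:union}
\Pr\Big(\max_{j}|E_{k,j}|>\epsilon\delta_n\,\Big|\,\T_k\Big)\le4|J|\exp\Big\{-\frac{\epsilon\min(1,\epsilon L)}{4KL}H_n\Big\}\to0 .
\end{equation}
The limit holds because $\log(2|J|)=o(H_n)$, which also forces $H_n\to\infty$. Taking expectations and summing over the $K$ folds completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:null}}

Adding and subtracting $m^{-1}\sum_{i\in\D_B}\phi_0(Z_i)$ in \eqref{eq:lin} gives, uniformly over the index set,
\begin{equation}\label{eq:decomp}
\frac{\hat\sigma}{\sigma}T_j=W_n+\mu_j+\frac{1}{\sigma\delta_nm}\sum_{i\in\D_B}(\phi_0-\phi_j)(Z_i)+o_P(1).
\end{equation}
For $j\in J_0$, the second and third terms vanish. The first claim of (a) thus follows from $\hat\sigma/\sigma\cP1$, once we know that $W_n$ is tight.

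Generate the zip in two steps. First draw $n_0/K$ disjoint ordered pairs of indices uniformly in each fold. Then toss a fair coin for each pair, to decide which member goes to $\D_a$ and which to $\D_b$. This gives the required uniform allocation. Let $d_l$ be the difference of the values of $\phi_0$ in pair $l$. Then
\[
W_n=\sum_{l=1}^{n_0}s_ld_l\big/\{\sigma(2n_0)^{1/2}\},
\]
where the $s_l$ are independent uniform signs, independent of $\A$ and the pairs.

The $d_l$ are independent and identically distributed with $Ed_l^2=2\sigma^2$, and their squares are uniformly integrable over $n$. The weak law for uniformly integrable arrays gives $\sum_ld_l^2/(2n_0\sigma^2)\cP1$. In addition, for every $\epsilon>0$,
\[
\Pr\Big(\max_ld_l^2>\epsilon n_0\Big)\le\epsilon^{-1}E\big[d_1^2\,1\{d_1^2>\epsilon n_0\}\big]\to0 .
\]
Condition on $\A$ and the pairs. By the Berry--Esseen theorem, the Kolmogorov distance between the law of $\sum_ls_ld_l/(\sum_ld_l^2)^{1/2}$ and $N(0,1)$ is at most a universal constant times
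\[
\frac{\sum_l|d_l|^3}{(\sum_ld_l^2)^{3/2}}\le\frac{\max_l|d_l|}{(\sum_ld_l^2)^{1/2}}\cP0 .
\]
The variable $W_n$ differs from this normalized sum by a conditionally fixed factor that tends to one in probability. Its conditional distance from $N(0,1)$ therefore also tends to zero in probability, and in mean because it is bounded. Averaging over the pairs proves the second claim of (a), and hence tightness.

By (a), $\max_{j\in J_0}T_j=W_n+o_P(1)$ converges in law to $N(0,1)$, which proves (b). On the $\A$-measurable event $\{\hat\jmath\in J_0\}$, the supremum in (c) is at most
\[
\sup_x|\Pr(W_n\le x\mid\A)-\Phi(x)|+\epsilon+\Pr\Big(\max_{j\in J_0}|T_j-W_n|>\epsilon\,\Big|\,\A\Big)
\]
for every $\epsilon>0$. The first and last terms tend to zero in probability, which proves (c).\qed

\subsection{Proof of Theorem~\ref{thm:power}}

Let $\bar\xi_j=m^{-1}\sum_{i\in\D_B}(\phi_0-\phi_j)(Z_i)$. Its summands are centered, with variance at most $C(\delta_n+\psi_j)$. Note that $m\delta_n=(2n_0)^{1/2}\to\infty$. For a single index, Chebyshev's inequality gives
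\[
\Pr\{|\bar\xi_j|>\epsilon(\delta_n+\psi_j)\}\le C/(\epsilon^2m\delta_n)\to0 .
\]
If the summands are bounded by $L$, the exponent $e_3$ bounds the same probability by
\[
2\exp\{-\epsilon^2m\delta_n/(2C+2L\epsilon/3)\},
\]
and the sum of these bounds over $J_1$ tends to zero. In both cases, the third term of \eqref{eq:decomp} is $(1+\mu_j)o_P(1)$ uniformly over $J_1$. Since $\hat\sigma/\sigma\cP1$ and $W_n$ is tight, the first claim follows. Here we used the normal limit of $W_n$, whose proof needs only (A5).

Let $\epsilon_n$ denote the maximum in the first claim, and let $\mu_*=\min_{j\in J_1}\mu_j$. When $\epsilon_n<1$,
\[
W_n+(1-\epsilon_n)\mu_*-\epsilon_n\le\min_{j\in J_1}T_j\le W_n+(1+\epsilon_n)\mu_*+\epsilon_n .
\]
This gives the power formula along every subsequence on which $\mu_*$ converges in $[0,\infty]$, and hence along the full sequence.\qed

\subsection{Proof of Corollary~\ref{cor:rootn}}

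Conditions (A1) and (A2) are immediate. Choose a positive deterministic $r_n=o(n^{-1/2})$ that bounds all the excess risks with probability tending to one. Taking $g=f_j$ in \eqref{eq:bern} gives (A6), and shows that $\ell_{f_j}=\ell_{f_0}$ almost surely for $j\in J_0$. Taking $g=\hf_{k,j}$ then gives (A3) for $J_0$, with $v_n=Cr_n$.

As $\delta_n\asymp n^{-1/2}$ and $\delta_n/v_n\to\infty$, we have $H_n/n^{1/2}\to\infty$. So (A4)(ii) holds. The losses are bounded, so the sample variance in fold $k$ differs from $P\hphi_{k,0}^2$ by $O_P(n^{-1/2})$. Also $P\hphi_{k,0}^2-\sigma^2\cP0$ by (A3). This verifies (A5), and Theorem~\ref{thm:null} applies.

If $\psi_j\to0$, then \eqref{eq:bern} gives, with probability tending to one,
\[
P(\ell_{\hf_{k,j}}-\ell_{f_j})^2\le2C(\psi_j+r_n)+2C\psi_j\to0 .
\]
Thus $\{j\}$ satisfies (A3) and (A4)(i) with this bound as $v_n$, and Theorem~\ref{thm:power} applies.\qed

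\subsection{Proof of Proposition~\ref{prop:clip}}

Since $|\D_{k,a}|=|\D_{k,b}|$, the losses in $G_n$ may be centered. Then $G_n-\sigma\delta_nW_n$ is a sum of $K$ terms. Given $\T_k$, the $k$th term has mean zero, and its variance is at most $\delta_n^2v_n$ when the bound in (A3) holds for that fold. Hence $G_n=\sigma\delta_nW_n+o_P(\delta_n)$.

We use two properties of clipping. It is a contraction, so it does not increase variance. It also satisfies $|x-[x]_L|=(|x|-L)_+\le x^2/(4L)$.

For (a), Condition (A2) gives $P\Delta_{k,j}=o_P(\delta_n)$ uniformly over $J_0$. Since $\Delta_{k,j}-P\Delta_{k,j}=\hphi_{k,0}-\hphi_{k,j}$ and $\phi_j=\phi_0$, all the variances $\Var_P(\Delta_{k,j})$ are at most $4v_n$ with probability tending to one. Therefore
\[
|P[\Delta_{k,j}]_L|\le|P\Delta_{k,j}|+P\Delta_{k,j}^2/(4L)=o_P(\delta_n)
\]
uniformly. The centered clipped functions are bounded by $2L$ and have variance at most $4v_n$. The argument for \eqref{eq:union}, with different constants, shows that their averages over $\D_{k,B}$ are uniformly $o_P(\delta_n)$. Thus $\max_{j\in J_0}|\tilde T_j-W_n|\cP0$, and the rest of the proof of Theorem~\ref{thm:null} is unchanged.

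For (b), we have $P\Delta_{k,j}=\psi_j+o_P(\delta_n)$. With probability tending to one, $\Var_P(\Delta_{k,j})\le2C\psi_j+8v_n$. As $\psi_j=O(\delta_n)$ and $\delta_n\to0$, it follows that
\[
|P[\Delta_{k,j}]_L-\psi_j|\le C\psi_j/(2L)+o_P(\delta_n).
\]
By Chebyshev's inequality given $\T_k$, the fold average differs from $P[\Delta_{k,j}]_L$ by $O_P\{(\delta_n/n)^{1/2}\}=o_P(\delta_n)$. Hence $\tilde T_j\ge W_n+\{1-C/(2L)\}\mu_j-o_P(1)$, which proves (b).\qed

\subsection{Proof of Theorem~\ref{thm:boundary}(a)}

We drop the subscripts from $\rho_n$ and $r_n$. All bounds below are uniform over $\mathcal P_n$ and $j$. Note that $\Lambda_n\to\infty$. Fix $\epsilon>0$ such that $\limsup(\log M)/\Lambda_n<(1-2\epsilon)c_*$.

\paragraph{The case $c_*=1$.} Choose $n_0=o\{\min(n,n^2\rho^2)\}$, so that $m/n\to1$ and $\delta_n=o(\rho)$. Reject $j$ when $\hat\psi_j>(1-\epsilon)\rho$.

By \eqref{eq:identity}, $\hat\psi_j=G_n+\bar\Delta_j$, where $\bar\Delta_j$ averages $m$ independent copies of
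\[
\Delta_j=(Y-g_j)^2-(Y-g_0)^2\in[-1,1].
\]
The term $G_n$ is centered with variance at most $\delta_n^2$. So $|G_n|\le\epsilon\rho/2$ with probability tending to one. Orthogonality of conditional expectations and the bound $|\Delta_j|\le2|g_0-g_j|$ give
\[
|P\Delta_j-\psi_j|=|P(g_j-f_j)^2-P(g_0-f_0)^2|\le r,\qquad P\Delta_j^2\le4(\psi_j^{1/2}+2r^{1/2})^2 .
\]
For a true null, apply the exponent $e_2$ with $L=1+r$ and $v=16r$:
\[
\Pr\{\bar\Delta_j-P\Delta_j\ge(1-2\epsilon)\rho\}\le\exp[-\{1-2\epsilon+o(1)\}\Lambda_n].
\]
Since $r=o(\rho)$, a union bound gives $\FWER_n\to0$.

If $\psi_j\ge\rho$, Chebyshev's inequality gives $\Pr(|\bar\Delta_j-P\Delta_j|>\epsilon\psi_j/4)=O\{1/(n\rho)\}$. So with probability tending to one, $\hat\psi_j\ge(1-3\epsilon/4)\rho-r>(1-\epsilon)\rho$.

\paragraph{The case $c_*=4$.} Let $u(t)=\min(4|t|,1)$. Reject $j$ when the average of $u(g_0-g_j)$ over all $n$ observations exceeds $4(1-\epsilon)\rho$.

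For a true null, $P(g_0-g_j)^2\le4r$. Hence $Pu(g_0-g_j)\le8r^{1/2}=o(\rho)$ and $Pu^2(g_0-g_j)\le64r$. The exponent $e_2$ with $L=1$ bounds the rejection probability by $\exp[-\{4(1-\epsilon)+o(1)\}\Lambda_n]$. Thus $\FWER_n\to0$.

For the power, we first prove that
\begin{equation}\label{eq:four}
Pu(f_0-f_j)\ge4\psi_j .
\end{equation}
Condition on all covariates except $U_j$, and write $w=f_j$ and $t=f_0-f_j$. Then $t\in[-w,1-w]$ has conditional mean zero. Put $q(t)=4t(t-1+2w)$. For $0\le t\le1-w$ we have $q(t)\le4wt$. For $-w\le t\le0$ we have $q(t)\le4(1-w)|t|$. In both cases,
\[
q(t)\le\min\{4|t|,4w(1-w)\}\le u(t).
\]
The conditional mean of $q(t)$ equals that of $4t^2$, and \eqref{eq:four} follows.

Now let $\psi_j\ge\rho$. As $u$ is $4$-Lipschitz, $\theta:=Pu(g_0-g_j)\ge4\psi_j-8r^{1/2}\ge\{4-o(1)\}\rho$. Each summand has variance at most $\theta$. The average therefore exceeds $(1-\epsilon/2)\theta$, except with probability at most $4/(\epsilon^2n\theta)\to0$. Hence $\Pow_n(\rho)\to1$.\qed

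\subsection{Proof of Theorem~\ref{thm:boundary}(b)}

\paragraph{Step 1: construction.} Fix $\kappa\in(0,1)$ and set
\[
q_0=r/2,\qquad q_1=c_*\rho/(1-\kappa)^3 .
\]
For large $n$, $0<q_0<q_1<\kappa$. Let $\nu_q$ be the law of a pair $(S,R)$ of independent Bernoulli variables with means $q$ and $1/2$. Let $V_0$ be uniform on $\{1,\ldots,\omega\}$, where the integer $\omega$ is so large that
\begin{equation}\label{eq:omega}
M\exp(-\omega r^2/2)+n^2/\omega\le1/n .
\end{equation}
Let $\xi=(\xi_{l,w})$ be an $M\times\omega$ table with entries in $\{0,1\}^2$. Under $P_{0,\xi}$, set $(S_l,R_l)=\xi_{l,V_0}$ for every $l$. Under $P_{j,\xi}$ with $j\ge1$, do the same for $l\ne j$, and draw $(S_j,R_j)\sim\nu_{q_1}$ independently of $V_0$. The observed covariates are
\[
\begin{array}{lll}
V=V_0,& U_l=S_l,&\text{if }c_*=1,\\
V=(V_0,S_1,\ldots,S_M),& U_l=S_lR_l,&\text{if }c_*=4,
\end{array}
\]
with the finitely many values of $V$ coded as real numbers.

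Let $\chi\in\{0,1\}$ be the parity of $U_1+\cdots+U_M$, and let $\chi_{-l}$ be the parity with $U_l$ omitted. Put $Y=(1-\kappa)\chi+\kappa\zeta$, where $\zeta$ is uniform on $[0,1]$ and independent of everything else. The predictors are $g_0=f_0=(1-\kappa)\chi+\kappa/2$ and
\[
g_l=\frac\kappa2+(1-\kappa)\times\begin{cases}\chi_{-l},&c_*=1,\\(1-S_l)\chi_{-l}+S_l/2,&c_*=4.\end{cases}
\]
They depend on neither $j$ nor $\xi$, and $g_l$ ignores $U_l$.

\paragraph{Step 2: membership in $\mathcal P_n$.} Call $\xi$ \emph{good} if, in each row, the proportion of entries with first coordinate one is at most $r$. Fix a good table and $j\in\{0,\ldots,M\}$.

For $l\ge1$ with $l\ne j$, the covariate $U_l$ is a function of $V$ under $P_{j,\xi}$. So $f_l=f_0$ almost surely and $\psi_l=0$. Also $g_l=f_0$ on $\{S_l=0\}$, which gives $P_{j,\xi}(g_l-f_l)^2\le r$. In particular, every null is true under $P_{0,\xi}$.

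Consider now the index $j\ge1$ under $P_{j,\xi}$. If $c_*=1$, then
\[
(g_j-f_j)^2=(1-\kappa)^2q_1^2\le r,\qquad\psi_j=(1-\kappa)^2q_1(1-q_1)\ge\rho
\]
for large $n$, because $\rho^2=o(r)$ and $q_1<\kappa$. If $c_*=4$, then $g_j=f_j$ and $\psi_j=(1-\kappa)^2q_1/4\ge\rho$. Thus $(P_{j,\xi},g)\in\mathcal P_n$ in every case.

\paragraph{Step 3: averaging over the table.} Draw the entries of $\xi$ independently from $\nu_{q_0}$. By Hoeffding's inequality, $\xi$ fails to be good with probability at most $M\exp(-\omega r^2/2)$.

Let $Q_0$ be the law of a sample of size $n$ built as in Step~1, except that all pairs $(S_{il},R_{il})$ are drawn independently from $\nu_{q_0}$, independently of the labels $V_{0,i}$. Define $Q_j$ in the same way, with $\nu_{q_1}$ for $l=j$. When the $n$ labels are distinct, the observations read distinct columns of the table. On this event, the mixture of $P_{j,\xi}^n$ over $\xi$ agrees with $Q_j$. The two laws are therefore within $n^2/\omega$ in total variation.

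Given a procedure, let $\pi\in[0,1]$ be its probability of making at least one rejection, as a function of the sample. Step~2 and \eqref{eq:omega} give
\begin{equation}\label{eq:reduce}
Q_0\pi\le\FWER_n+1/n,\qquad\Pow_n(\rho)\le Q_j\pi+1/n\quad(1\le j\le M).
\end{equation}

\paragraph{Step 4: the likelihood ratios.} In both designs the counts $N_j=\sum_{i=1}^nS_{ij}$ are observed. Given all the $S_{il}$, the rest of the sample has the same law under $Q_0$ and $Q_j$. Hence
\[
\lambda_j:=\frac{dQ_j}{dQ_0}=\Big(\frac{q_1}{q_0}\Big)^{N_j}\Big(\frac{1-q_1}{1-q_0}\Big)^{n-N_j}.
\]
Set $\lambda_j'=\lambda_j1\{N_j\le(1+\kappa)nq_1\}$ and $\Gamma=(q_1/q_0)^{(1+\kappa)nq_1}$. Under $Q_0$, the $\lambda_j'$ are independent, lie in $[0,\Gamma]$, and have mean at most one. Their average $\bar\lambda'$ thus has mean at most one and variance at most $\Gamma/M$. Chebyshev's inequality gives $Q_j\{N_j>(1+\kappa)nq_1\}\le1/(\kappa^2nq_1)$. Consequently,
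\[
\frac1M\sum_{j=1}^MQ_j\pi\le Q_0(\pi\bar\lambda')+\frac1{\kappa^2nq_1}\le Q_0\pi+\Big(\frac\Gamma M\Big)^{1/2}+\frac1{\kappa^2nq_1}.
\]
Combining this with \eqref{eq:reduce} and $nq_1\to\infty$, we obtain
\begin{equation}\label{eq:lower}
\Pow_n(\rho)\le\FWER_n+(\Gamma/M)^{1/2}+o(1),\qquad
\log\Gamma=\Big\{\frac{(1+\kappa)c_*}{(1-\kappa)^3}+o(1)\Big\}\Lambda_n .
\end{equation}
If $\liminf(\log M)/\Lambda_n>c_*$, a sufficiently small fixed $\kappa$ makes $\Gamma/M\to0$.\qed

\subsection{Proof of Corollary~\ref{cor:nec}}

For (a), take $\rho=\gamma\delta_n/13$. Then $\rho\to0$, $\rho/r_n\to\infty$ and $n\rho\to\infty$. Also $\rho^2=O(1/n)=o(r_n)$, so $c_*=1$. Use the preceding construction with $\kappa=1/2$. All its laws have
\[
\sigma^2=\kappa^4\Var\{(\zeta-1/2)^2\}=\kappa^4/180=1/2880,
\]
so \eqref{eq:lower} holds for the restricted class. Since $\Lambda_n=\{\gamma/13+o(1)\}H_n$, we have $\log\Gamma=\{12\gamma/13+o(1)\}H_n$. As $H_n\to\infty$, this gives $\Gamma/M\to0$ and proves the first assertion.

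Next consider any sequence in the restricted class. It satisfies (A1), (A2), (A3) with $v_n=4r_n$, the supremum bound with $L=2$, and (A6) with $C=4$. Condition (A5) follows as in Corollary~\ref{cor:rootn}, since $n\delta_n\to\infty$ forces $n_0\to\infty$. Any singleton satisfies (A4)(ii), because $H_n\to\infty$.

Apply Theorem~\ref{thm:power} along a sequence that attains the infimum in $\Pow_n(\rho)$ up to $o(1)$. Since $\sigma\le1/2$, the unadjusted test satisfies
\[
\liminf\Pow_n(\rho)\ge\Phi(2\gamma/13-z_{1-\alpha})>\alpha .
\]
By the first assertion, there is a sequence in the class along which the FWER of this test has lower limit above $\alpha$. The proof of Theorem~\ref{thm:null} uses (A1)--(A4) only through \eqref{eq:lin}. So \eqref{eq:lin} must fail for $J_0$ along that sequence.

For (b), take $n_0\asymp n$, so that $\delta_n\asymp n^{-1/2}$. Put $a_n=\min(n^{1/4},n^{-1/2}\log M)\to\infty$ and $r_n=\delta_n/a_n$. Then $r_n=o(n^{-1/2})$, $nr_n\to\infty$, and
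\[
H_n\asymp n^{1/2}\log(1+a_n)=o(\log M).
\]
Part (a) therefore applies for every $\gamma>0$. Since $\Pow_n(\rho)$ is nondecreasing in $\rho$, (b) follows.\qed

\end{document}
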